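# Mode-Dependent Loss and Gain in Wideband Systems: Gaussian Outage Law and Closed-Form Frequency Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mode-dependent loss and gain (MDL) make the capacity of a multimode fiber a random function of frequency. For the Brownian model of strong mode coupling with equal transmit powers, we prove that the band-averaged capacity becomes Gaussian when either the bandwidth or the number of modes grows. The MDL and the receiver and amplifier noise levels are fixed but arbitrary. For $D$ modes, we find the covariance of the capacity between two frequencies with relative error $O(1/D)$, uniformly in their separation. For white receiver noise the formula is elementary, and it agrees with published simulations without fitting. For a fixed number of sections with bounded gains and white receiver noise, we obtain the many-mode covariance from a scalar recursion.

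**OCIS codes:** (060.2330) Fiber optics communications; (000.5490) Probability theory, stochastic processes, and statistics

---

**References and Links**

1. K.-P. Ho and J. M. Kahn, "Mode-dependent loss and gain: statistics and effect on mode-division multiplexing," Opt. Express **19**, 16612-16635 (2011).
2. K.-P. Ho and J. M. Kahn, "Frequency diversity in mode-division multiplexing systems," J. Lightwave Technol. **29**, 3719-3726 (2011), arXiv:1108.4488.
3. K.-P. Ho, "Exact model for mode-dependent gains and losses in multimode fiber," arXiv:1204.0599.
4. A. Andrusier, M. Shtaif, C. Antonelli, and A. Mecozzi, "Assessing the effects of mode-dependent loss in space-division multiplexed systems," arXiv:1401.6765.
5. C. Antonelli, A. Mecozzi, M. Shtaif, and P. J. Winzer, "Modeling and performance metrics of MIMO-SDM systems with different amplification schemes in the presence of mode-dependent loss," Opt. Express **23**, 2203-2219 (2015).
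6. L. A. Zischler and D. A. A. Mello, "Analytic models for the capacity distribution in MDG-impaired optical SDM transmission," J. Lightwave Technol. (2025).
7. C. Lasagni et al., "On the SNR statistics in coupled-core multi-core fiber transmissions with mode-dependent loss," arXiv:2603.08591.
8. A. L. Moustakas and S. H. Simon, "On the outage capacity of correlated multiple-path MIMO channels," arXiv:cs/0509093.
9. J. A. Mingo, P. Śniady, and R. Speicher, "Second order freeness and fluctuations of random matrices: II. Unitary random matrices," Adv. Math. **209**, 212-240 (2007).
10. G. Cébron and T. Kemp, "Fluctuations of Brownian motions on GL_N," arXiv:1409.5624.
11. V. Gorin and Y. Sun, "Gaussian fluctuations for products of random matrices," arXiv:1812.06532.
12. M. Karlsson and J. Brentel, "Autocorrelation function of the polarization-mode dispersion vector," Opt. Lett. **24**, 939-941 (1999).
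13. I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge Univ. Press, 2012).
14. J. Huang and B. Landon, "Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials," Probab. Theory Relat. Fields **175**, 209-253 (2019).
15. T. Gautié, J.-P. Bouchaud, and P. Le Doussal, "Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential," J. Phys. A **54**, 255201 (2021).
16. U. Haagerup, "On Voiculescu's R- and S-transforms for free non-commuting random variables," Fields Inst. Commun. **12**, 127-148 (1997).
17. B. Collins, "Moments and cumulants of polynomial random variables on unitary groups, the Itzykson-Zuber integral, and free probability," Int. Math. Res. Not. **2003**, 953-982.
18. E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," Electron. Commun. Probab. **18**, no. 78 (2013).

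## 1. Introduction

Mode-division multiplexing sends parallel data streams through the $D$ modes of one fiber. Random mode coupling and mode-dependent loss and gain (MDL) make the capacity of such a link random. A system must therefore be designed for an outage capacity, which is a low quantile of the capacity distribution.

Ho and Kahn [1] described the modal gains of a strongly coupled fiber at a single frequency, and Ho [3] extended the description to large MDL. Modal dispersion, however, makes the gains vary across the band of a signal. If $C(\omega)$ is the capacity per unit bandwidth at angular frequency $\omega$, the quantity that governs outage is

$$\bar C=\frac1B\int_0^B C(\omega)\,d\omega .$$

It was anticipated in [1, Sec. 5] that the outage capacity approaches the average capacity as $B$ grows. The simulations in [2] supported this. They also produced a correlation function of the capacity, from which the diversity order was computed numerically.

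Later analytical work has used expansions in small MDL [4, 5] or Gaussian approximations with fitted correlations [6], and the interplay of MDL and dispersion is still studied largely by simulation [7]. Wideband wireless channels with Gaussian entries were treated by the replica method in [8]. Gaussian fluctuations of large matrix products are known [9-11], and [11] gives explicit covariances for a single product. To our knowledge, the frequency correlation of the fiber capacity has not been found beyond small MDL, and no wideband limit law has been proved for it at fixed $D$.

We obtain both. Throughout, every mode and frequency carries the same transmit power, and capacities are in nats. The parameter $\xi$ measures the accumulated MDL, and $\Delta$ denotes a frequency separation. In Theorems I and II, frequency is normalized by the group-delay spread.

**Theorem I:** Consider the Brownian model of strong coupling (Sec. 2.2), with any fixed $\xi>0$ and fixed receiver and amplifier noise levels, not both zero. For all $D\ge2$ and $B>0$, $\operatorname{Var}\bar C$ lies between two positive constant multiples of $1/(1+B)$. The Kolmogorov distance between $(\bar C-\mathbb E\bar C)/\sqrt{\operatorname{Var}\bar C}$ and a standard Gaussian variable

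- tends to zero as $B\to\infty$, for every fixed $D\ge2$;
- is $O(D^{-1/3})$, uniformly in $B$.

In particular, it tends to zero whenever $D+B\to\infty$.

**Theorem II:** Under the same assumptions,

$$\mathbb E C(\omega)=Dm+O(1/D),\qquad \operatorname{Cov}\{C(\omega),C(\omega+\Delta)\}=\Gamma(\Delta)\,[1+O(1/D)],$$

uniformly in $\omega$ and $\Delta$, with $m$ and $\Gamma$ given by Eq. (10). If the only noise is white receiver noise, with signal-to-noise parameter $\rho$, then $m=-\log(1-r)+\xi^2r^2/2$ and

$$\boxed{\;\Gamma(\Delta)=a-\log\Big(\cosh b+a\,\frac{\sinh b}{b}\Big)\;}\tag{1}$$

where $r\in(0,1)$ and $a,b,c$ are determined by

$$\rho=\frac{r}{1-r}\,e^{\xi^2(r-1/2)},\quad c=\xi^2r(1-r),\quad a=c+\frac{\Delta^2}{2},\quad b=\sqrt{a^2-c^2}.\tag{2}$$

**Theorem III:** Consider the section model (Sec. 2.1) with white receiver noise, a fixed number of sections, bounded gains, and convergent gain-delay profiles. For fixed $B$ and $D\to\infty$, $\bar C-\mathbb E\bar C$ converges in law to a centered Gaussian variable with variance $B^{-2}\int_0^B\!\int_0^B\Gamma_{\rm sec}(\omega'-\omega)\,d\omega\,d\omega'$, where $\Gamma_{\rm sec}$ is given by Eq. (12).

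In Theorem III, Gaussianity follows from [9], and the new content is the covariance between different frequencies.

Sec. 2 defines the models and the covariance formulas. Sec. 3 proves the theorems. Sec. 4 applies them to outage capacity and compares Eq. (1) with the simulations of [2]. Secs. 5 and 6 give a discussion and conclusions.

## 2. Matrix Models for Frequency-Dependent Propagation

We write $j=\sqrt{-1}$, $\operatorname{tr}=D^{-1}\operatorname{Tr}$, and $\bar r=1-r$.

### 2.1 Section Model

The model of [1], with adjacent coupling matrices merged, is

$$M(\omega)=\Lambda_K(\omega)U_{K-1}\cdots U_1\Lambda_1(\omega),\qquad \Lambda_k(\omega)=\operatorname{diag}\big[e^{g_{k,i}/2-j\omega\tau_{k,i}}\big]_{i=1}^D .\tag{3}$$

The $U_k$ are independent Haar unitary matrices, and $C(\omega)=\log\det(I+\rho MM^*)$ with $\rho>0$.

In Theorem III the gains and delays are deterministic, $|g_{k,i}|\le g_*$, and the empirical law of the pairs $(g_{k,i},\tau_{k,i})$ converges weakly for each $k$. Averages under the limit law are written $\langle\cdot\rangle_k$.

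### 2.2 Brownian Model of Strong Coupling

Let $\mathfrak h$ be the space of zero-trace Hermitian matrices, with inner product $D\operatorname{Tr}(YY')$. An orthonormal basis $e_\mu$ satisfies

$$\sum_\mu e_\mu Ye_\mu=(\operatorname{tr}Y)I-D^{-2}Y,\qquad \sum_\mu\operatorname{Tr}(Ye_\mu)\operatorname{Tr}(Y'e_\mu)=\operatorname{tr}YY'-\operatorname{tr}Y\operatorname{tr}Y'.\tag{4}$$

Let $s\in[0,1]$ be the distance from the receiver. The accumulated gains and delays are independent standard Brownian motions $H_s$ and $T_s$ in $\mathfrak h$. The backward propagator solves the Stratonovich equation

$$dA_s=\Big(\frac\xi2\circ dH_s+j\omega\circ dT_s\Big)A_s,\qquad A_0=I,\tag{5}$$

and $M=A_1^{-1}$. This is the usual diffusion limit of Eq. (3) for many weak sections with uncorrelated gain and delay profiles, and we take it as a definition. The accumulated MDL variance is $\xi^2(1-D^{-2})$, and the delay variance is $1-D^{-2}$.

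The receiver adds white noise of power $n_0$, and the amplifiers in a length $ds$ add white noise of power $n_1ds$. Both are relative to the transmit power per mode, with $n_0,n_1\ge0$ and $n_0+n_1>0$. Define

$$X_s=A_s\Big(n_0I+n_1\int_0^sA_t^{-1}(A_t^{-1})^*\,dt\Big)A_s^*,\qquad C(\omega)=\log\det(I+X_1^{-1}).\tag{6}$$

Thus $X_1$ is the noise covariance referred to the transmitter. White receiver noise is the case $n_1=0$, $n_0=1/\rho$. The process $X$ is a matrix Kesten process, of the kind studied at one frequency in [15].

### 2.3 Covariance Formulas

*Brownian model.* For $\zeta\in\{0,1\}$, let

$$J_\zeta(\phi)=\int_0^1\Big(\frac{\dot\phi^2}{2\xi^2}+n_1e^{\phi}\Big)ds+n_0e^{\phi(0)}+\zeta e^{\phi(1)}-\frac{\phi(0)+\phi(1)}2 .\tag{7}$$

This functional is strictly convex and coercive on $H^1[0,1]$, so it has a unique minimizer $\phi$. Put $r=\frac12-\dot\phi/\xi^2$ and $z=re^{-\phi}$. Put $\kappa=n_1/z$, with $\kappa=0$ if $n_1=0$. The Euler–Lagrange equations give

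$$\begin{gathered}\dot r=-n_1e^\phi=-\kappa r,\qquad r(0)=1-n_0e^{\phi(0)},\qquad r(1)=\zeta e^{\phi(1)},\\ \dot z=\xi^2(r-\tfrac12)z-n_1,\qquad n_0+z(0)=e^{-\phi(0)},\qquad z(1)=\zeta .\end{gathered}\tag{8}$$

Hence $0\le r\le1$, and $\kappa$ is nonnegative and continuous on $[0,1)$.

Let primes refer to a second value $\zeta'$. Define $Q=Q_{\zeta\zeta'}$ on $[0,1)$ by

$$\dot Q=\xi^2(Q-r\bar r')(Q-\bar rr')-(\Delta^2+\kappa+\kappa')Q,\qquad Q(0)=0.\tag{9}$$

By Eq. (8), zero is a subsolution, while $r\bar r'$ and $\bar rr'$ are supersolutions. So $Q$ exists and $0\le Q\le\min(r\bar r',\bar rr')$. It follows that $\dot Q\le\xi^2-\Delta^2Q$, and therefore $Q\le\xi^2/\Delta^2$. The quantities in Theorem II are

$$m=\min J_1-\min J_0,\qquad \Gamma(\Delta)=\xi^2\int_0^1(Q_{11}-2Q_{10}+Q_{00})\,ds .\tag{10}$$

*Section model.* Choose $r\in(0,1)$ and $x_1,\dots,x_K>0$ so that

$$\langle p_k\rangle_k=r,\quad\text{where } p_k=\frac{rx_ke^g}{\bar r+rx_ke^g},\qquad\text{and}\qquad \rho=\frac r{\bar r}\prod_kx_k .\tag{11}$$

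Set

$$\alpha_k=\frac{\langle(p_k-r)^2\rangle_k}{r\bar r},\qquad \beta_k=\frac{|\langle p_k(1-p_k)e^{j\Delta\tau}\rangle_k|}{r\bar r}.$$

Then $0\le\alpha_k<1$ and $\beta_k\le1-\alpha_k$. The first condition in Eq. (11) determines $x_k$ from $r$, and differentiation gives

$$\frac{d\log\rho}{d\log(r/\bar r)}=1+\sum_k\frac{\alpha_k}{1-\alpha_k}\ge1.$$

So Eq. (11) has a unique solution, which is real-analytic in $\rho$. Finally, define

$$Q_1=\alpha_1,\qquad Q_k=\alpha_k+\frac{\beta_k^2Q_{k-1}}{1-\alpha_kQ_{k-1}},\qquad \Gamma_{\rm sec}(\Delta)=-\sum_{k=2}^K\log(1-\alpha_kQ_{k-1}).\tag{12}$$

By induction $0\le Q_k<1$, so $\Gamma_{\rm sec}$ is also real-analytic in $\rho$.

## 3. Statistics of the Wideband Capacity

We twice use the following bound. If $N$ is a continuous martingale with $N_0=0$ and bounded quadratic variation $[N]$, then

$$\big|\mathbb Ee^{jtN_1}-e^{-t^2\sigma^2/2}\big|\le\tfrac12t^2\,\mathbb E\big|[N]_1-\sigma^2\big|.\tag{13}$$

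To see this, write $N$ as a time-changed Brownian motion $w$. Then stop the martingale $e^{jtw_u}+\frac{t^2}2\int_0^ue^{jtw_v}dv$ at the times $[N]_1$ and $\sigma^2$.

### 3.1 Fibers with Any Number of Modes

A change of frequency acts as a random rotation of the gain noise. Let $U^\omega_s$ be the unitary solution of Eq. (5) with $\xi=0$, and set

$$dH^\omega=U^{\omega*}dH\,U^\omega,\qquad dT^\omega=U^{\omega*}dT\,U^\omega .$$

The Itô and Stratonovich forms agree. For $H^\omega$ this holds by independence, and for $T^\omega$ the correction involves only $\sum_\mu[e_\mu,e_\mu]=0$. By Lévy's characterization, $T^\omega$ is a standard Brownian motion, and so is $H^\omega$ conditionally on $T$.

The matrix $U^{\omega*}A$ solves Eq. (5) at frequency zero, with $H^\omega$ in place of $H$. Hence $C(\omega)$ is one fixed functional evaluated at $H^\omega$.

For $\omega'=\omega+\Delta$, let $W_s$ be conjugation by $U_s^{\omega*}U_s^{\omega'}$, an orthogonal map of $\mathfrak h$. Then $dH^\omega=W\,dH^{\omega'}$ and $dT^\omega=W\,dT^{\omega'}$. Itô's formula and Eq. (4) give

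$$dW=j\Delta\,\operatorname{ad}(dT^\omega)\,W-\Delta^2W\,ds .\tag{14}$$

The damping rate $\Delta^2$ is familiar from polarization-mode dispersion [12]. Integrating Eq. (14) over an interval $\mathcal I$ and using Burkholder's inequality gives, for fixed $D$,

$$\Big\|\int_{\mathcal I}W\,ds\Big\|_{L^4}=O\big(1/(1+|\Delta|)\big).\tag{15}$$

Expand a square-integrable functional $F(H)$ in iterated Itô integrals, with kernels $f_n(s_1<\dots<s_n)\in\mathfrak h^{\otimes n}$. Call $F$ *admissible* if $f_1=0$. Every functional invariant under conjugation of $H$ by constant unitary matrices is admissible, because $\mathfrak h$ has no nonzero invariant vector. This includes the capacity.

Write $\Gamma_F(\Delta)=\operatorname{Cov}\{F(H^\omega),F(H^{\omega'})\}$, and let $\mathcal D$ be the Malliavin derivative.

**Proposition 1:** For admissible $F$ and $F'$,

$$\operatorname{Cov}\{F(H^\omega),F'(H^{\omega'})\}=\sum_{n\ge2}\int\langle f_n,e^{-\Delta^2\mathcal E_n}f_n'\rangle\,ds_1\cdots ds_n,\tag{16}$$

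where $\mathcal E_n(s_1,\dots,s_n)$ is symmetric and $\mathcal E_n\ge s_n-s_{n-1}$. Thus Eq. (16) is a positive semidefinite form, and $\Gamma_F$ is continuous, nonnegative and nonincreasing in $|\Delta|$. If $F$ is twice Malliavin differentiable, then

$$\Gamma_F(\Delta)\le\frac{2}{1+\Delta^2}\sup_{t<s}\mathbb E|\mathcal D_t\mathcal D_sF|^2 .\tag{17}$$

*Proof.* Given $T$, the two means are $\mathbb EF$ and $\mathbb EF'$. The conditional covariance is $\sum_n\int\langle f_n,(W_{s_1}\otimes\cdots\otimes W_{s_n})f_n'\rangle$.

The multiplicative increments of $W$ are independent. With $s_0=0$, the increment over $[s_{k-1},s_k]$ rotates factors $k,\dots,n$ together. Its expectation is $\exp[-\Delta^2(s_k-s_{k-1})\mathcal C_k]$, where

$$\mathcal C_k=-\tfrac12\sum_\mu\Big(\sum_{l\ge k}j\operatorname{ad}e_\mu^{(l)}\Big)^2\ge0$$

is the Casimir operator of those factors. For $l\ge k$, $\mathcal C_l$ commutes with simultaneous rotations of factors $k,\dots,n$, and hence with $\mathcal C_k$. Also $\mathcal C_n=I$ by Eq. (4). So Eq. (16) holds with $\mathcal E_n=\sum_k(s_k-s_{k-1})\mathcal C_k$.

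Replacing $\mathcal E_n$ by its lower bound and summing over $n$ gives

$$\Gamma_F(\Delta)\le\iint_{t<s}e^{-\Delta^2(s-t)}\,\mathbb E\big|\mathbb E\{\mathcal D_t\mathcal D_sF\mid H_u,\,u\le t\}\big|^2\,dt\,ds,$$

which implies Eq. (17). ∎

The next result is an analog of the Breuer–Major theorem [13, Ch. 7] in which the Gaussian covariance is itself random.

**Proposition 2:** Fix $D\ge2$. If $F$ is admissible and $\sigma_F^2=\int_{\mathbb R}\Gamma_F\,d\Delta<\infty$, then as $B\to\infty$,

$$S_B(F)=B^{-1/2}\int_0^B[F(H^\omega)-\mathbb EF]\,d\omega$$

converges in law to a centered Gaussian variable with variance $\sigma_F^2$.

*Proof.* We use the Nualart–Peccati–Tudor criterion [13, Chs. 5, 6]. It concerns a sum of multiple Wiener integrals of fixed orders $n\ge2$ with symmetric kernels $k_n$. The sum is asymptotically Gaussian if each term's variance converges and every contraction $k_n\otimes_lk_n$, $1\le l<n$, tends to zero.

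*Reduction.* For all $B$ we have $\mathbb ES_B(F)^2\le\sigma_F^2$. By Eq. (16),

$$\sigma_F^2=\sqrt\pi\sum_n\int\langle f_n,\mathcal E_n^{-1/2}f_n\rangle .$$

It therefore suffices to treat a class of functionals dense for the seminorm $\sigma_F$. First keep finitely many $n$, and restrict the kernels to $s_n-s_{n-1}>\delta$. On kernels supported in $s_n-s_{n-1}>\delta/2$, the seminorm is bounded by a multiple of the $L^2$ norm. So we may assume that each $f_n$ is a step function on products of distinct intervals of a finite grid.

*Contractions.* Given $T$, $S_B(F)$ is a finite sum of multiple integrals of $H$. Let $\Sigma(\omega,\omega')\le1$ be the maximum of $\|\int_{\mathcal I}W\,ds\|$ over the grid intervals. It bounds the conditional covariance between a coordinate of a grid increment of $H^\omega$ and one of $H^{\omega'}$. With $\Sigma_{12}=\Sigma(\omega_1,\omega_2)$ and so on, this gives

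$$\|k_n\otimes_lk_n\|^2\le\frac{\rm const}{B^2}\int_{[0,B]^4}\Sigma_{12}\Sigma_{34}\Sigma_{13}\Sigma_{24}.$$

By Hölder's inequality and Eq. (15), the expectation is $O(B^{-1}\log^3B)$.

*Conditional variances.* By Eq. (14), $W$ is a function of $\Delta$ and $T^\omega$. So the conditional variance of the $n$th term has the form

$$B^{-1}\int_0^B\!\!\int_0^B\gamma_{\omega'-\omega}(T^\omega)\,d\omega\,d\omega',\tag{18}$$

with $|\gamma_\Delta|\le{\rm const}\cdot\Sigma^2$, since $n\ge2$. Thus $\mathbb E|\gamma_\Delta|$ is integrable in $\Delta$.

The family $T^\omega$ is mixing. For deterministic step functions $h$ and $h'$, the martingale $\int\langle h,dT^\omega\rangle+\int\langle h',dT^{\omega'}\rangle$ has quadratic variation

$$\|h\|^2+\|h'\|^2+2\int_0^1\langle h,Wh'\rangle\, ds.$$

By Eqs. (13) and (15), $\exp(j\int\langle h,dT^\omega\rangle)$ and $\exp(j\int\langle h',dT^{\omega'}\rangle)$ decorrelate as $|\omega-\omega'|\to\infty$. Such exponentials span a dense subspace of $L^2$, and the law of $T^\omega$ does not depend on $\omega$. Hence all square-integrable functionals decorrelate.

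It follows that, for each $\Delta$, the frequency average of $\gamma_\Delta(T^\omega)$ converges in $L^2$ to its mean. By dominated convergence in $\Delta$, Eq. (18) converges in $L^1$ to $\int\mathbb E\gamma_\Delta\,d\Delta$. These limits sum over $n$ to $\sigma_F^2$.

Every sequence $B\to\infty$ therefore has a subsequence along which the criterion holds for almost every $T$. Averaging the conditional characteristic functions finishes the proof. ∎

*Proof of Theorem I for fixed $D$.* The Appendix and Eq. (17) give $\Gamma_C(\Delta)=O(1/(1+\Delta^2))$.

The capacity is not almost surely constant. Along the path $H_s=st\operatorname{diag}(-1,1,0,\dots,0)$, an eigenvalue of $X_1$ tends to zero as $t\to\infty$. By the support theorem for diffusions, $C(0)$ is unbounded.

So $\Gamma_C(0)>0$. Proposition 1 now gives $\operatorname{Var}\bar C\asymp1/(1+B)$ and $B\operatorname{Var}\bar C\to\sigma_C^2\in(0,\infty)$. Proposition 2 gives the Gaussian limit. ∎

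### 3.2 Fibers with Large Numbers of Modes

We now prove Theorem II and the rest of Theorem I. Constants depend only on $\xi$, $n_0$ and $n_1$. We follow the resolvent along a characteristic curve, a method used for Dyson Brownian motion in [14].

**Step 1: One frequency.** For $\zeta\in\{0,1\}$ and $z$ from Eq. (8), put

$$P=z(X+z)^{-1},\qquad \bar P=I-P,\qquad p=\operatorname{tr}P,\qquad \eta=D(p-r).$$

Then $0\le P\le I$ and $P_0=r(0)I$. Let $V(Y)=-\frac\xi2(PY\bar P+\bar PYP)$. Eqs. (5), (6) and (8) give

$$\begin{aligned}dP&=V(\circ\, dH)+j\omega[\circ\, dT,P]+\big[\xi^2(r-\tfrac12)P\bar P-\kappa P\big]ds,\\ d\log\det(X+z)&=-\xi\operatorname{Tr}(P\circ dH)+\xi^2(r-\tfrac12)Dp\,ds .\end{aligned}$$

By Eq. (4), $\sum_\mu V(e_\mu)e_\mu=-\frac\xi2\Psi$, where $\Psi=P+pI-2pP-2D^{-2}P\bar P$. The Itô corrections in these two equations are therefore

$$\tfrac{\xi^2}4(I-2P)\Psi-\omega^2(P-pI)\qquad\text{and}\qquad\tfrac{\xi^2}4\operatorname{Tr}\Psi .$$

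The first equation becomes

$$dP=V(dH)+j\omega[dT,P]-\Big[\big(\tfrac{\xi^2}4+\omega^2\big)(P-pI)+\kappa P+\tfrac{\xi^2\eta}{D}P\bar P+\tfrac{\xi^2}{2D^2}(I-2P)P\bar P\Big]ds.\tag{19}$$

Taking the trace and using $\dot r=-\kappa r$, we obtain

$$d\eta=-(\kappa+\xi^2\operatorname{tr}P\bar P)\,\eta\,ds+O(1/D)\,ds-\xi\operatorname{Tr}(P\bar P\,dH),\qquad\eta_0=0 .$$

The first term is dissipative, and the martingale has bounded variance rate. Itô's formula for $\eta^4$ and Gronwall's inequality give $\sup_s\mathbb E\eta_s^4=O(1)$.

The Itô drift of $\log\det(X+z)$ is $\frac{\xi^2D}2r^2-\frac{\xi^2}{2D}(\eta^2+\operatorname{tr}P\bar P)$. Eq. (8) shows that

$$-\phi(0)+\frac{\xi^2}2\int_0^1 r^2ds=\min J_\zeta-1+\frac{\xi^2}8,$$

because the three exponential terms of Eq. (7) sum to one. Hence, exactly,

$$\log\det(X_1+\zeta)=D\Big(\min J_\zeta-1+\frac{\xi^2}8\Big)-\xi\int_0^1\operatorname{Tr}(P\,dH)-\frac{\xi^2}{2D}\int_0^1(\eta^2+\operatorname{tr}P\bar P)\,ds .$$

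Subtracting the case $\zeta=0$ from the case $\zeta=1$ gives

$$C(\omega)=Dm+N(\omega)+D^{-1}\Xi(\omega),\qquad N(\omega)=-\xi\int_0^1\operatorname{Tr}\big[(P^{\zeta=1}-P^{\zeta=0})\,dH\big].\tag{20}$$

Since $\mathbb E\Xi=O(1)$, this proves the formula for the mean.

Both $N$ and $\Xi$ are invariant functionals of $H^\omega$. We have $\mathcal D^2(\eta^2)=2\eta\,\mathcal D^2\eta+2\,\mathcal D\eta\otimes\mathcal D\eta$. The bound on $\mathbb E\eta^4$, the Appendix and Eq. (17) therefore give

$$\Gamma_\Xi(\Delta)=O\big(1/(1+\Delta^2)\big).\tag{21}$$

**Step 2: Two frequencies.** Let $P'$ belong to $(\omega',\zeta')$, and set $q=\operatorname{tr}PP'-pp'$. By Eq. (4), the covariation of $N(\omega)$ and $N(\omega')$ is

$$\xi^2\sum_{\zeta,\zeta'}(-1)^{\zeta+\zeta'}\int_0^1q\,ds.\tag{22}$$

Apply Itô's product rule to Eq. (19). By Eq. (4), the covariation term from $T$ is exactly $2\omega\omega'q$. The term from $H$ is

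$$\frac{\xi^2}2\big[\operatorname{tr}(P\bar P')\operatorname{tr}(\bar PP')+\operatorname{tr}(PP')\operatorname{tr}(\bar P\bar P')\big]+O(D^{-2}).$$

With $\bar p=1-p$, this equals $\xi^2[q^2+\frac12(1-2p)(1-2p')q+p\bar pp'\bar p']+O(D^{-2})$.

The drifts in Eq. (19) contribute $-(\xi^2/2+\omega^2+\omega'^2+\kappa+\kappa')q$, up to $O((1+|\eta|+|\eta'|)/D)$. Replacing $p,p'$ by $r,r'$ causes an error of the same size. The sum of all these terms is then the right side of Eq. (9), evaluated at $q$.

Consequently $u=q-Q$ starts at zero and satisfies

$$du=-(\Delta^2+\kappa+\kappa')u\,ds+\psi\,ds+\operatorname{tr}(Y\,dH)+j\Delta\operatorname{tr}([P',P]\,dT),\tag{23}$$

where $\|Y\|=O(1)$ and $\psi=O(|u|+(1+|\eta|+|\eta'|)/D)$. The martingale terms have variance rate $O((1+\Delta^2)/D^2)$, so

$$\frac{d}{ds}\mathbb Eu^2\le({\rm const}-2\Delta^2)\,\mathbb Eu^2+{\rm const}\cdot\frac{1+\Delta^2}{D^2}.$$

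Thus $u$ and $\psi$ are $O(1/D)$ in $L^2$, uniformly in $s$ and $\Delta$. Solving the linear part of Eq. (23) yields

$$\int_0^1u\,ds=\int_0^1h_\Delta(s)\big\{\psi\,ds+\operatorname{tr}(Y\,dH)+j\Delta\operatorname{tr}([P',P]\,dT)\big\},\tag{24}$$

where

$$h_\Delta(s)=\int_s^1e^{-\Delta^2(t-s)}e^{-\int_s^t(\kappa+\kappa')}\,dt\le\frac2{1+\Delta^2}.$$

Taking expectations in Eqs. (22) and (24) gives $\Gamma_N=\Gamma+O(D^{-1}(1+\Delta^2)^{-1})$. Sec. 2.3 gives $\Gamma=O(1/(1+\Delta^2))$. Eqs. (20) and (21), with the Cauchy–Schwarz inequality for the form (16), then show that

$$\Gamma_C(\Delta)=\Gamma(\Delta)+O\Big(\frac1{D(1+\Delta^2)}\Big).\tag{25}$$

**Step 3: Relative error and closed form.** By Eq. (25) and Proposition 1, $\Gamma$ is nonincreasing in $|\Delta|$. Write $v_\zeta=r\bar r$ for the solution of Eq. (8). As $\Delta\to\infty$, Eq. (9) gives $\Delta^2Q_{\zeta\zeta'}(s)\to\xi^2v_\zeta v_{\zeta'}$, boundedly on $(0,1)$. Therefore

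$$\Delta^2\Gamma(\Delta)\to\xi^4\int_0^1(v_1-v_0)^2ds.\tag{26}$$

This limit is positive, since Eq. (8) gives $v_0(1)=0<v_1(1)$. Hence $\Gamma(\Delta)\asymp1/(1+\Delta^2)$, and Eq. (25) is the relative error bound of Theorem II. Together with Sec. 3.1 for the finitely many small $D$, it also makes the variance bounds of Theorem I uniform in $D$.

Now let $n_1=0$. For $\zeta=0$ we have $r=0$, so $Q_{00}=Q_{10}=0$. For $\zeta=1$, $r$ is constant, and Eq. (8) gives Eq. (2) and the stated $m$. The substitution $Q_{11}=-\dot y/(\xi^2y)$ turns Eq. (9) into

$$\ddot y+2a\dot y+c^2y=0,\qquad y(0)=1,\quad\dot y(0)=0.$$

Then $\Gamma=-\log y(1)$, which is Eq. (1). This proves Theorem II.

**Step 4: Gaussian law, uniformly in bandwidth.** Let $\bar N$ be the band average of $N$. We claim that

$$\Big\|[\bar N]-B^{-2}\int_0^B\!\!\int_0^B\Gamma(\omega'-\omega)\,d\omega\,d\omega'\Big\|_{L^2}=O\Big(\frac1{D(1+B)}\Big).\tag{27}$$

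By Eq. (22), it suffices to average Eq. (24) over both frequencies. The first two terms obey the bound because $h_\Delta\le2/(1+\Delta^2)$. The third becomes $\int\operatorname{tr}(\Omega_s\,dT)$, where

$$\Omega_s=jB^{-2}\int_0^B\!\!\int_0^B\Delta h_\Delta(s)\,[P',P]\,d\omega\,d\omega' .$$

The kernel $\Delta h_\Delta$ is not integrable, so we use its cancellation. The Fourier transform of $\Delta e^{-t\Delta^2}$ has modulus $\frac12\sqrt\pi\,|\tau|\,t^{-3/2}e^{-\tau^2/4t}$, whose integral over $t>0$ is at most $\pi$. By Plancherel's theorem, convolution with $\Delta h_\Delta(s)$ therefore has norm at most $\pi$ on $L^2$.

Apply this to the functions $\omega\mapsto Px$ and $\omega'\mapsto P'x'$ on $[0,B]$, for unit vectors $x$ and $x'$. It gives $\|\Omega_s\|\le2\pi/B$. Also $\|\Omega_s\|\le2$. Eq. (4) now proves Eq. (27).

By Eqs. (13), (20), (21), (25) and (27), the characteristic function of the standardized $\bar C$ differs from $e^{-t^2/2}$ by $O((|t|+t^2)/D)$, uniformly in $B$. Esseen's smoothing inequality with cutoff $D^{1/3}$ gives Kolmogorov distance $O(D^{-1/3})$. This completes the proof of Theorem I. ∎

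### 3.3 Fibers with Finitely Many Sections

We prove Theorem III using four known facts about Haar unitary matrices and deterministic matrices of bounded norm. Write $\tilde Z=UZU^*$.

**(a)** A function of $U_1,\dots,U_{K-1}$ with Hilbert–Schmidt Lipschitz constant $\lambda\sqrt D$ has centered $L^n$ norm $O(\lambda)$, for each $n$ [18].

**(b)** Joint cumulants of order at least three of traces of words in these matrices tend to zero [9].

**(c)** The expected normalized trace of a word in matrices $Y_i$ and $\tilde Z_i$ is within $O(D^{-2})$ of the value it would have if the two families were free [17]. This *free value* is zero for an alternating product of zero-trace matrices.

**(d)** For zero-trace matrices, with indices taken modulo $n$ [9],

$$\operatorname{Cov}\big\{\operatorname{Tr}(Y_1\tilde Z_1\cdots Y_n\tilde Z_n),\operatorname{Tr}(\tilde Z'_{n'}Y'_{n'}\cdots\tilde Z'_1Y'_1)\big\}=\delta_{nn'}\sum_{l=1}^n\prod_{i=1}^n\operatorname{tr}(Y_iY'_{i+l})\operatorname{tr}(Z_iZ'_{i+l})+o(1).$$

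Covariances here are bilinear. The errors are uniform over bounded matrices, since every bounded sequence has a subsequence with a limiting joint distribution.

**Step 1: Reduction to small $\rho$.** Approximate $\log(1+\rho x)$ by polynomials in $C^1[0,e^{Kg_*}]$. By (a), the resulting error in $C(\omega)$ has small variance, uniformly in $\omega$ and $D$. For polynomials, (a), (b) and dominated convergence show that the higher cumulants of the band average vanish in the limit.

It remains to show that $\operatorname{Cov}\{C(\omega),C(\omega')\}\to\Gamma_{\rm sec}(\Delta)$. This covariance is analytic in $\operatorname{Re}\rho>0$. By (a), it is locally bounded there, uniformly in $D$. By Vitali's theorem and the analyticity of $\Gamma_{\rm sec}$, it suffices to treat small $\rho>0$.

**Step 2: An exact recursion.** We center the resolvents, following an idea of Haagerup [16]. Solve Eq. (11) with the empirical averages at finite $D$. By monotonicity, the solutions converge to those of Sec. 2.3. Put $v=r\bar r$, and define the diagonal matrices

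$$L_k=\sqrt{x_k}\,\Lambda_k,\quad \ell_k=L_k^*L_k,\quad d_k=\bar rI+r\ell_k,\quad R_k=(\ell_k-I)d_k^{-1},\quad S_k=L_kd_k^{-1}.$$

The norms of $R_k$ and $S_k$ are bounded in terms of $g_*$. With primes denoting the second frequency,

$$\operatorname{tr}R_k=0,\qquad v\operatorname{tr}R_k^2\to\alpha_k,\qquad|\operatorname{tr}S_k^*S_k'|\to\beta_k.$$

Let $\Pi_1=\ell_1$ and $\Pi_k=L_kU_{k-1}\Pi_{k-1}U_{k-1}^*L_k^*$. Then $\rho MM^*=(r/\bar r)\Pi_K$. Define $Z_k$ by $(\bar rI+r\Pi_k)^{-1}=I-rZ_k$, and write $\tilde Z=U_{k-1}Z_{k-1}U_{k-1}^*$. Direct multiplication gives

$$\bar rI+r\Pi_k=L_k\ell_k^{-1}d_k\,(I+vR_k\tilde Z)(I-r\tilde Z)^{-1}L_k^* .$$

Take the inverse and the determinant, using $rI+vR_k=r\ell_kd_k^{-1}$. With $Z_1=R_1$, this gives

$$\begin{gathered}Z_k=R_k+S_k\tilde Z(I+vR_k\tilde Z)^{-1}S_k^*,\\ C={\rm const}+\sum_{k=2}^KF_k,\qquad F_k=\operatorname{Tr}\log(I+vR_k\tilde Z).\end{gathered}\tag{28}$$

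Replace $v$ in Eq. (28) by a complex variable $w$, keeping $R_k$ and $S_k$ fixed. On a disk whose radius depends only on $g_*$ and $K$, all these quantities are analytic in $w$. By (a), the variances of the $F_k$ are bounded there. For small $\rho$, $v$ lies well inside this disk.

We may therefore compute limits coefficient by coefficient in $w$. The estimates below are meant in this sense.

**Step 3: The limiting covariance.** Condition on $U_1,\dots,U_{k-2}$, and write $Z_{k-1}=Z^\circ+\chi I/D$ with $\operatorname{Tr}Z^\circ=0$.

For any diagonal $Y$, the word $Y\tilde Z^\circ(R_k\tilde Z^\circ)^n$ has free value zero, as one sees by separating the scalar part of $Y$. By (c), the conditional mean of $\operatorname{Tr}Z_k$ is thus $O(1+|\chi|)$. Induction and (a) show that all moments of $\operatorname{Tr}Z_k$ are bounded.

Expand $\operatorname{Tr}(R_k\tilde Z)^n$ in $\chi$. The terms with no factor $\chi$ or one factor $\chi$ have free value zero, and the others are $O(|\chi|^2/D)$. So the conditional mean of $F_k$ tends to zero in $L^2$. Terms $F_k$ and $F'_l$ with $k\ne l$ are therefore asymptotically uncorrelated.

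By (a), the terms containing $\chi$ also have vanishing conditional variance. Let $q_k$ be the limit in probability of $\operatorname{tr}Z_kZ_k'$, whose existence we check next, and let $\theta_k=\lim\operatorname{tr}R_k^2$. Fact (d) gives

$$\operatorname{Cov}\{F_k,F_k'\}\to\sum_{n\ge1}\frac{(w^2\theta_kq_{k-1})^n}{n}=-\log(1-w^2\theta_kq_{k-1}).\tag{29}$$

We have $q_1=\theta_1$. By (a) and (c), each later $q_k$ is obtained by inserting Eq. (28) and taking free values. The cross terms with the leading $R_k$ vanish, as above. The remaining words are

$$Y^*\tilde Z^\circ(R_k\tilde Z^\circ)^n\,Y\,\tilde Z'^\circ(R_k\tilde Z'^\circ)^{n'},\qquad Y=S_k^*S_k'.$$

The zero-trace parts of $Y$ and $Y^*$ contribute nothing, by the same alternating-product argument. So the free value is $\beta_k^2\,\delta_{nn'}\,\theta_k^nq_{k-1}^{n+1}$ in the limit. Summing over $n$ gives

$$q_k=\theta_k+\frac{\beta_k^2q_{k-1}}{1-w^2\theta_kq_{k-1}}.$$

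At $w=v$, with $Q_k=vq_k$, this recursion and Eq. (29) are Eq. (12). ∎

## 4. Outage Capacity with Frequency Diversity

### 4.1 Outage Capacity and Coherence Bandwidth

Fix an outage probability $p_{\rm out}\in(0,1)$, and let $\Phi$ be the standard Gaussian distribution function. In the Brownian model, Theorem I gives

$$C_{\rm out}=\mathbb E\bar C+\big[\Phi^{-1}(p_{\rm out})+o(1)\big]\sqrt{\operatorname{Var}\bar C}\qquad(D+B\to\infty).$$

Theorem II gives, uniformly in $B$,

$$\operatorname{Var}\bar C=[1+O(1/D)]\,\frac2B\int_0^B\Big(1-\frac\Delta B\Big)\Gamma(\Delta)\,d\Delta .$$

This proves the inverse square-root law observed in [2], for every $D\ge2$. The simulations in [2] also suggested that the capacity distribution roughly keeps its non-Gaussian single-frequency shape. Theorem I shows that this does not persist as $B\to\infty$.

As in [2], define the coherence bandwidth as $B_{\rm coh}=\int_{\mathbb R}\Gamma\,d\Delta/\Gamma(0)$. For Eq. (1), $\Gamma(0)=c-\log(1+c)$. Dropping the damping terms other than $\Delta^2Q$ in Eq. (9), and using $a\ge b$ in Eq. (1), gives the two bounds

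$$\Gamma(\Delta)\le c^2\int_0^1(1-t)e^{-\Delta^2t}dt,\qquad \Gamma(\Delta)\le a-b.$$

The first is asymptotically exact as $c\to0$. The second is asymptotically exact as $c\to\infty$ with $\Delta/\sqrt c$ fixed. Dominated convergence then gives

$$B_{\rm coh}\to\tfrac83\sqrt\pi\quad(c\to0),\qquad B_{\rm coh}\sim\tfrac83\sqrt c\quad(c\to\infty).$$

For small MDL, the coherence bandwidth is thus $0.752/\sigma_{\rm gd}$ in hertz, where $\sigma_{\rm gd}$ is the standard deviation of the group delay. For large $c$ it also depends on the MDL and the signal-to-noise ratio.

### 4.2 Comparison with Published Simulations

The simulations of [2] use $D=10$, $K=256$, $\xi=10$ dB, and a mean received signal-to-noise ratio of 10 dB per mode. Neglecting the $D^{-2}$ normalizations, the mean gain is $e^{\xi^2/2}$. This gives $\xi^2=5.302$, $\rho=0.706$, $r=0.4626$ and $c=1.318$. Table I compares the results. No parameter is fitted.

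**Table I: Theorems I and II compared with the simulations reported in [2].**

| Quantity | Simulation | Theory |
|---|---|---|
| Average capacity (bit/s/Hz) | 17.2 | 17.1 |
| Single-frequency capacity at outage $10^{-3}$ (bit/s/Hz) | 14.3 | 14.1 |
| Capacity correlation at $\Delta/2\pi=0.31$ | 0.50 | 0.49 |
| Capacity correlation at $\Delta/2\pi=0.92$ | 0.10 | 0.098 |
| Capacity correlation at $\Delta/2\pi=1$ | 0.088 | 0.084 |

## 5. Discussion

Eq. (12) has the form of the classical rule for the reflectance of a pile of plates. Section $k$ acts as a plate with reflectance $\alpha_k$, set by its MDL, and transmittance $\beta_k$. The plates are lossless at $\Delta=0$, and modal dispersion makes them absorb.

Since $Q_k\ge\alpha_k$, Eq. (12) implies

$$\Gamma_{\rm sec}(\Delta)\ge-\sum_{k=2}^K\log(1-\alpha_k\alpha_{k-1})\qquad\text{for all }\Delta .$$

If two adjacent sections both have MDL, the many-mode variance therefore has a positive floor that no bandwidth removes. The reason is that the coupling between those sections does not depend on frequency. Thus the expectation of [1, Sec. 5] is correct in the Brownian limit, but needs this correction for finitely many sections. For the parameters of Table I, the floor is about $c^2/K$, or 1.4% of the single-frequency variance. The floor and the $\Delta^{-2}$ tail of Eq. (26) may explain part of the residual correlation noted in [2].

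The results have limits. The outage formula is for fixed $p_{\rm out}$, and we prove no rate of convergence in $B$ at fixed $D$. The error constants depend on the MDL and noise levels. The explicit covariances do not cover water-filling, amplifier saturation or fiber nonlinearity, although Propositions 1 and 2 apply to any performance measure that meets their hypotheses.

## 6. Conclusions

In the Brownian model of strong coupling with equal transmit powers, the band-averaged capacity becomes Gaussian as the bandwidth or the number of modes grows, at any fixed MDL. Its frequency covariance is determined by scalar Riccati equations up to relative error $O(1/D)$, and reduces to Eq. (1) for white receiver noise. For finitely many sections and white receiver noise, the many-mode covariance is given by Eq. (12).

**Appendix: Derivative Bounds Independent of the Number of Modes**

Take $\omega=0$, and let $F$ be $\log\det(X_1+\zeta)$, $\operatorname{Tr}P_s$ or $\operatorname{Tr}P_s^2$. We show that every moment of $|\mathcal D_tF|$ and of $|\mathcal D_{t'}\mathcal D_tF|$ is bounded, uniformly in $D$, $s$, $t$ and $t'$.

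Let $\Theta=\sup_s\max(\|A_s\|,\|A_s^{-1}\|)$. For a unit vector $x$, Eq. (4) shows that $\log|A_sx|^2$ is a Brownian motion with drift $\frac{\xi^2}2(1-1/D)$ and variance rate at most $\xi^2/D$. The same holds for $(A_s^{-1})^*$, which solves Eq. (5) with $-H$ in place of $H$.

The unit sphere has a $\frac12$-net with at most $25^D$ points. The maximal inequality and a union bound give, for $y>0$,

$$\Pr\{\Theta^2>4e^{\xi^2/2+y}\}\le2\big(25\,e^{-y^2/2\xi^2}\big)^D .$$

So every moment of $\Theta$ is bounded uniformly in $D$.

The resolvent $G=(X_s+z(s))^{-1}$ satisfies $\|G\|\le\Theta^4/(n_0+n_1s+z(s))$. The denominator is continuous and positive on $[0,1]$. For $t<s$,

$$\mathcal D_t^\mu A_s=\tfrac\xi2A_sA_t^{-1}e_\mu A_t,\qquad \mathcal D(A^{-1})=-A^{-1}(\mathcal DA)A^{-1},\qquad\mathcal DG=-G(\mathcal DX)G .$$

Each derivative therefore inserts one basis matrix into a product of factors $A^{\pm1}$, their adjoints, and $G$. The first and second derivatives of $F$ are sums of a bounded number of terms $\operatorname{Tr}(Ye_\mu)$ and $\operatorname{Tr}(Ye_\mu Y'e_\nu)$, respectively, possibly integrated over positions in $[0,1]$. The norms of $Y$ and $Y'$ are at most a constant times a fixed power of $\Theta$. By Eq. (4),

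$$\sum_\mu|\operatorname{Tr}(Ye_\mu)|^2\le\|Y\|^2,\qquad\sum_{\mu,\nu}|\operatorname{Tr}(Ye_\mu Y'e_\nu)|^2\le\|Y\|^2\|Y'\|^2,$$

which proves the claim.
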